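# The Probability That an Integer Occurs in a Random Fibonacci Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the probability $P(N)$ that a large integer $N$ occurs in two kinds of random Fibonacci sequence. For the classical sequence $x_{n+1}=x_n\pm x_{n-1}$ with fair signs, we prove that $|x_n|$ takes the value $N$ with probability $P(N)\sim C_*\varphi(N)/N^2$ along a set of integers of density one. The amplitude $C_*\approx5.068$ is given exactly in terms of Viswanath's constant, and exceptional integers do exist. For the Fibonacci recursion of order $k\ge21$ in which each term but the oldest is independently doubled with probability $1/2$, we prove an explicit asymptotic formula with no exceptions. In particular, every large integer is attainable; the corresponding statement for $k=2$ is a conjecture of Hensley. This second formula extends to a family of coefficient distributions satisfying an entropy condition. It fails when $k$ is fixed and the doubling probability is small.

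---

The Fibonacci numbers $1,1,2,3,5,8,\ldots$ grow like powers of the golden ratio $\lambda=(1+\sqrt5)/2$, and it is easy to decide whether a given integer is one of them. When the recursion is made random, the growth remains well understood, but the membership question becomes difficult. The best known example is

$$x_{n+1}=x_n\pm x_{n-1},\qquad x_1=x_2=1,\tag{1}$$

with independent fair signs. Viswanath [1] proved that $n^{-1}\ln|x_n|$ tends almost surely to $\beta_V=\ln1.13198824\ldots=0.123975\ldots$

Ben-Naim and Krapivsky [2] studied Fibonacci sequences with occasional errors, such as an index shift or a doubling. They ended by asking how likely a prescribed integer is to appear in a random Fibonacci sequence. We answer this question for two families of recursions that can be run backward over the integers. The particular rules of [2] are not invertible, and our theorems do not cover them.

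Our first result concerns (1). Below, $\varphi$ is Euler's function and $p$ denotes a prime.

**Theorem 1.** *Let $P(N)$ be the probability that the sequence (1) has $|x_n|=N$ for some $n$. Then*

$$\lim_{X\to\infty}\sum_{X\le N\le2X}\Big|P(N)-C_*\frac{\varphi(N)}{N^2}\Big|=0,\qquad C_*=\frac{\zeta(2)}{\lambda^2\beta_V}\approx5.068.\tag{2}$$

*Consequently $P(N)\sim C_*\varphi(N)/N^2$ along a set of density one. This relation fails along a subsequence of the Fibonacci numbers.*

With a longer memory, the exceptions can disappear. Consider the recursion of order $k$,

$$x_n=a_{n,1}x_{n-1}+\cdots+a_{n,k-1}x_{n-k+1}+x_{n-k},\tag{3}$$

with $x_0=1$ and $x_n=0$ for $n<0$. The coefficients are independent and have a common law $\nu$ on $\{b,\ldots,2b\}$, where $b\ge1$ is an integer and $\nu(b),\nu(b+1)>0$. The basic case $b=1$ is the $k$-step Fibonacci rule in which each term but the oldest is doubled with probability $\epsilon=\nu(2)$. Let $\beta=\lim n^{-1}\ln x_n$ be the Lyapunov exponent. For $1<\alpha\le2$ put $\alpha'=\alpha/(\alpha-1)$ and

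$$H_\alpha=\frac{\ln\sum_a\nu(a)^\alpha}{1-\alpha},\qquad s=\frac{(k-1)H_\alpha}{\ln(2b+1)},\qquad \kappa=\frac{\ln(1+2b\sqrt{k-1})}{\ln(2b+1)}.$$

**Theorem 2.** *Suppose that for some $\alpha\in(1,2]$,*

$$2s-k>\max(2\alpha',\ \alpha'+\kappa).\tag{4}$$

*Then the probability that $N$ occurs in the sequence (3) satisfies*

$$P(N)\sim\frac{\zeta(k)}{\beta N}\prod_{p\mid N}\big(1-p^{1-k}\big)\tag{5}$$

*as $N\to\infty$ through all integers. Condition (4) holds in each of the following cases:*

- *(a) $b=1$, $\epsilon=1/2$ and $k\ge21$;*
- *(b) $b=1$, $1/4\le\epsilon\le3/4$ and $k$ exceeds an absolute constant;*
- *(c) $\nu$ is uniform, $b\ge2047$ and $k\ge7$.*

The set of attainable integers is the same for all $0<\epsilon<1$. Thus for $k\ge21$, arbitrarily weak doubling disorder makes every large integer attainable. For $k=2$ and $b=1$, the $x_n$ are the denominators of continued fractions with partial quotients 1 and 2. Hensley [3] conjectured that these include every large integer, and to our knowledge this is open.

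Local limit theorems for random matrix products [4, 5] locate $\ln|x_n|$ in an interval of fixed length. Here the interval has length about $1/N$. The closest work on this scale concerns Zaremba's conjecture. Bourgain and Kontorovich [6] showed that almost every integer is a denominator with bounded partial quotients. Their dimension hypothesis was weakened by Frolenkov and Kan, Huang, and Kan [7, 8]. Shkredov [9], with an extension due to Zhang, has reached all denominators when the bound on the partial quotients is large. These results establish existence and estimate multiplicities. An asymptotic formula for those multiplicities, containing the factor $\zeta(2)\varphi(N)/N$, was conjectured by Cohen [10].

We take from [6] the use of the circle method with bilinear sums obtained by factoring words. The mean-square estimate behind Theorem 1 adapts Kan's argument for dimension above $4/5$ [8] to nonuniform weights. The tree structure of (1) and its golden-ratio weights come from [1, 11]. Theorem 2 requires a pointwise estimate instead. We obtain it from a volume argument, which exploits the fact that each step of (3) expands only one direction.

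We first collect the facts common to both models. Take a finite set of $k\times k$ matrices with nonnegative integer entries and determinant $\pm1$. We call them letters, and give each a positive probability. A word $g$ is a finite string of letters, and the same symbol denotes their product. Its weight $\pi(g)$ is the product of their probabilities. We write $|\cdot|$ for the sum of the absolute values of all entries, and $e(y)=\exp(2\pi iy)$. The positive constants $c,C$ may depend on the model.

Fix a row $u_0$ and a column $v_0$, each with nonnegative coprime integer entries, and set

$$d(g)=u_0gv_0,\qquad U(N)=\sum_{g:\,d(g)=N}\pi(g),$$

where words of all lengths are included. Both models have the following properties.

1. Some word has only positive entries, and $d(g)\ge c|gv_0|$ for all $g$.
2. The Zariski closure of the group generated by the letters contains $SL_k(\mathbb R)$.
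3. For every $q$, this group is transitive on the primitive vectors modulo $q$. Their number is $J_k(q)=q^k\prod_{p\mid q}(1-p^{-k})$.

Multiplying a nonnegative vector or matrix $w\ne0$ by a letter never decreases $|w|$, and a positive word at least doubles it. The expected time spent in any dyadic range is therefore bounded:

$$\sum_{g:\ Y\le|gw|\le Y'}\pi(g)\le C\big(1+\ln(Y'/Y)\big).\tag{6}$$

The same holds for $wg$. It also follows that the Lyapunov exponent $\beta$ is positive.

We use Le Page's large deviation theorem [4]. For a finitely supported, strongly irreducible and proximal law, the product $g_n$ of $n$ independent matrices satisfies

$$\Pr\big(\,\big|\ln(|g_nv|/|v|)-\beta n\big|>\eta n\big)\le C_\eta e^{-c_\eta n}\tag{7}$$

for every $\eta>0$, uniformly in $v\ne0$.

The arithmetic factor in both theorems is

$$\mathfrak S(N)=\sum_{q\ge1}\frac{\mu(q)}{J_k(q)}\sum_{\substack{r\bmod q\\(r,q)=1}}e(-rN/q)=\zeta(k)\prod_{p\mid N}(1-p^{1-k}),\tag{8}$$

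where $\mu$ is the Möbius function. The second expression is the Euler product of the first, since for $q=p$ the inner sum is $p-1$ if $p\mid N$ and $-1$ otherwise.

**Lemma 1.** *For a fixed reduced fraction $r/q$ and a continuous function $\chi$ with compact support in $(0,\infty)$,*

$$\lim_{X\to\infty}\sum_NU(N)\chi(N/X)e(rN/q)=\frac{\mu(q)}{\beta J_k(q)}\int\chi(y)\frac{dy}y.\tag{9}$$

*Proof.* We apply the renewal theorem of Guivarc'h and Le Page [12, Theorem B]. Let $Y_i$ be independent, identically distributed matrices with $\mathbb E\ln\max(\|Y_i\|,\|Y_i^{-1}\|)<\infty$ and Lyapunov exponent $L>0$. Suppose that their support generates a strongly irreducible and proximal semigroup. The theorem says that the sum over $n$ of the laws of $Y_n\cdots Y_1v/X$ converges vaguely on $(\mathbb R^k\setminus0)/\pm$. In polar coordinates the limit is $L^{-1}\sigma\otimes dy/y$, where $\sigma$ is the stationary probability on directions.

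The chain $g_nv_0\bmod q$ is irreducible and doubly stochastic on the primitive vectors. Fix one such vector $\omega$, and let $Y_i$ be the matrix products between successive visits to $\omega$. The return time has mean $J_k(q)$, so the moment condition holds and $L=\beta J_k(q)$.

The semigroup generated by these products contains $g^m$ for every word $g$, where $m=\#GL_k(\mathbb Z/q\mathbb Z)$. It thus contains a positive matrix and is proximal. The Zariski closure of a semigroup of invertible matrices is a group. Here that group contains all $m$th powers in $SL_k(\mathbb R)$, hence all unipotents, hence $SL_k(\mathbb R)$. This gives strong irreducibility.

Apply the renewal theorem from the first visit to $\omega$. Property 1 lets us give the test function compact support, and (6) justifies averaging over the first visit. We obtain

$$\sum_{g:\ gv_0\equiv\omega}\pi(g)\chi(d(g)/X)\to\frac1{\beta J_k(q)}\int\chi(y)\frac{dy}y.$$

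Finally, $\sum_\omega e(ru_0\omega/q)=\mu(q)$ by Möbius inversion. ∎

Lemma 1 handles frequencies very close to a fixed rational. To treat the others, we use the Farey dissection of order $\lfloor\sqrt X\rfloor$. It partitions the circle into arcs on which

$$\theta=\frac rq+\frac tX,\qquad(r,q)=1,\quad q\le\sqrt X,\quad|t|\le\frac{\sqrt X}q.\tag{10}$$

For fixed $r/q$, the range of $t$ exhausts the real line as $X\to\infty$.

Two standard devices will be needed. First, let $\Phi(\xi)=\sum_uf(u)e(u\xi)$ have frequencies $u\in\mathbb Z^k$ with $|u|\le CA$, where $A\ge1$. Cut the torus $\mathbb R^k/\mathbb Z^k$ into $\lceil A\rceil^k$ equal cubes, called cells. Then

$$\sum_{\text{cells}}\sup_{\text{cell}}|\Phi|^{\alpha'}\le CA^k\int|\Phi|^{\alpha'}\le CA^k\|f\|_\alpha^{\alpha'}.\tag{11}$$

For the first inequality, reproduce $\Phi$ by convolution with a de la Vallée Poussin kernel, bounded by $C\prod_iA/(1+A^2\xi_i^2)$, and apply Jensen's inequality. The second is the Hausdorff–Young inequality.

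Second, fix a smooth function $0\le\psi\le1$ supported in $[1/2,3]$ and equal to 1 on $[1,2]$. Suppose $|u|\le A_1$ and $|v|\le A_2$. Regard $\psi(uv/X)$ as a function of $(u/A_1,v/A_2)$, multiply it by a fixed cutoff, and expand in a Fourier series. This gives

$$\psi(uv/X)=\sum_jc_j\,\chi_j(u)\,\tilde\chi_j(v),\qquad\sum_j|c_j|\le C(1+A_1A_2/X)^{2k+1},\tag{12}$$

with $|\chi_j|=|\tilde\chi_j|=1$.

We now turn to the classical sequence (1). Its cancellations can be removed by passing to the letters

$$F_0=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad F_1=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\pi(F_0)=\lambda^{-1},\quad\pi(F_1)=\lambda^{-2}.$$

Take $u_0=v_0^{T}=(1,1)$, so that $d(g)=|g|$. By the subtractive Euclidean algorithm, $g\mapsto gv_0$ is a bijection from words onto pairs of positive coprime integers. This gives property 3. The letters are symmetric, so $g\mapsto u_0g$ is injective too. Property 2 holds because $F_0F_1$ and $F_1F_0$ are opposite unipotents, and property 1 holds because $F_0^2$ is positive.

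**Lemma 2.** *For these letters, $\beta=2\lambda\beta_V$ and*

$$\sum_{X\le N\le2X}\big|P(N)-2\lambda^{-1}U(N)\big|\to0.\tag{13}$$

*Proof.* The pair $(|x_{n-1}|,|x_n|)$ is a Markov chain. It moves from $(y,z)$ to $(z,y+z)$ or to $(z,|y-z|)$ with equal probabilities. Label the state $gv_0$ by $g$. A sum step is then $g\to F_0g$. A difference step is $F_0g\to F_1g$ or $F_1g\to g$. At the empty word, a difference step leads through $(1,0)$ and $(0,1)$ back to $(1,1)$. A value $N\ge2$ occurs exactly when $F_0g$ is visited for some $g$ with $|g|=N$.

Give $F_0$ height 2 and $F_1$ height 1. Away from the empty word, the total height is a random walk with steps $+2$ and $-1$. At time $n$ it is therefore asymptotic to $n/2$. The probability $\rho<1$ that this walk ever falls one below its starting point solves $2\rho=1+\rho^3$, so $\rho=\lambda^{-1}$. This is the probability of reaching $F_1g$ from $F_0g$, and also of reaching $g$ from $F_1g$.

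Let $E(g)$ be the event that eventually all states have the form $g'g$ with $g'$ nonempty. Let $G(g)$ be the expected number of steps $g\to F_0g$. Decomposing at the last such step gives

$$\Pr E(g)=(1-\rho^2)G(g),\quad\Pr E(F_0g)=(1-\rho)G(g),\quad\Pr E(F_1g)=\rho(1-\rho)G(g).$$

Since $1-\rho^2=\rho$, induction yields $\Pr E(g)=\pi(g)$ and $G(g)=\lambda\pi(g)$.

The chain thus converges to an infinite word with independent letters, whose mean height is $2\rho+\rho^2=\lambda$. There are infinitely many times $n$ after which the height never falls below its current value. At those times the state is a segment of the limit word, of length asymptotic to $n/(2\lambda)$. Hence $\beta_V=\beta/(2\lambda)$.

Let $\gamma(g)$ be the probability of reaching $F_0g$ from $g$. It equals 1 at the empty word. After a difference step from either $F_0g$ or $F_1g$, the chain returns to that state with probability $\rho\gamma(g)$. Therefore

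$$\gamma(F_ig)=\frac1{2-\rho\gamma(g)}.$$

So $\gamma(g)$ depends only on the length of $g$, and it decreases to the fixed point $\rho$. Each step $g\to F_0g$ is later repeated with probability $\rho^2\gamma(g)$. The probability of ever visiting $F_0g$ is thus

$$\big(1-\rho^2\gamma(g)\big)G(g)=\big(2\lambda^{-1}+o(1)\big)\pi(g),\tag{14}$$

uniformly as $|g|\to\infty$.

It remains to show that distinct visited words rarely have the same value. Let $\tau$ be the first time the state has norm at least $X$, and let $\tau+\tau'$ be the last time it has norm at most $2X$. The transfer matrices of (1) are strongly irreducible and proximal [1]. By (7), $\Pr(\tau'>L)\le Ce^{-cL}$ uniformly in $X$.

For large $X$, the states in the $L$ steps after $\tau$ all have the form $g'g_*$, with a common $g_*$ and with $g'$ of length at most $2L$. If two different ones had the same value, we would have $(u_0g'-u_0g'')g_*v_0=0$ with $u_0g'\ne u_0g''$. The primitive vector $g_*v_0$ would then be bounded in terms of $L$, which is impossible for large $X$.

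The expected overcount in $[X,2X]$ is therefore eventually at most $\mathbb E[(\tau'+1)\mathbf 1_{\tau'>L}]$, which tends to zero with $L$. Summing (14) and using (6) proves (13). ∎

The entropy of one letter is $h=(\lambda^{-1}+2\lambda^{-2})\ln\lambda=0.6650\ldots$, while $\beta=0.4011\ldots$ The numerical fact that drives the proof is

$$h>1.65\,\beta.\tag{15}$$

To use it we discard atypical words, in a way that keeps different parts of a word independent. Fix a small $\eta>0$ and a large integer $\ell_0$. Cut blocks of lengths $\ell_0+1,\ell_0+2,\ldots$ in pairs from the two ends of a word. Continue as long as the remainder is at least as long as the last block removed. The remainder is the central block.

A block $B$ of length $\ell$ is *good* if

$$\min_{i,j}B_{ij}\ge e^{(\beta-\eta)\ell},\qquad|B|\le e^{(\beta+\eta)\ell},\qquad\pi(B)\le e^{-(h-\eta)\ell}.\tag{16}$$

All three bounds pass to products of good blocks. A word is good if all its blocks are good.

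A random block is bad with probability at most $Ce^{-c\ell}$. For the last two conditions this follows from (7) and Cramér's bound. For the first, write $B=B'B''B'''$, with end pieces whose lengths are a small multiple of $\eta\ell$. Except with exponentially small probability, both end pieces contain $F_0^2$ and so are positive. Every entry of $B$ is then at least $|B''|$, and (7) applies to $B''$.

It follows that

$$\sum_{g\ \text{bad}}\pi(g)\psi(|g|/X)\le Ce^{-c\ell_0}+o(1)\qquad(X\to\infty).\tag{17}$$

Indeed, for the $j$th block from either end, fix all letters up to and including that block and sum over the rest by (6). This contributes at most $Ce^{-c(\ell_0+j)}$. The central block of a long word of length $n$ has length at least $c\sqrt n$, and here $n\ge c\ln X$. Central blocks therefore contribute $o(1)$.

Now define

$$S(\theta)=\sum_{g\ \text{good}}\pi(g)\psi(|g|/X)e(\theta|g|).$$

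For powers of two $Q,K\ge1$, let $Z$ be the set of points (10) with $Q\le q<2Q$ and $K\le1+|t|<2K$. Put $R=QK$. If $Z$ is nonempty, then $R\le2\sqrt X$.

**Lemma 3.** *If $\eta$ is a sufficiently small absolute constant, and $R$ is large in terms of $\ell_0$, then*

$$X\int_Z|S(\theta)|^2d\theta\le R^{-0.04}.\tag{18}$$

*Proof.* In this proof, $Y\lesssim Y'$ means $Y\le R^{C\eta}Y'$ for large $R$, with $C$ absolute, and $\approx$ means that both inequalities hold. Constants and powers of $\ln R$ are absorbed.

Blocks within distance $O(\ln R)$ of an end have length $O(\ell_0+\sqrt{\ln R})$. Given $1\le Y\le R^3$, we can therefore cut at block boundaries to get a factor of length $\beta^{-1}\ln Y+o(\ln R)$. We say that it has *size* $Y$. By (15) and (16), its norm is $\approx Y$ and its weight is $\lesssim Y^{-1.65}$. If it is nonempty, all its entries are $\approx Y$. The cuts depend on the word only through its length.

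We shall reduce $S$ to bilinear sums

$$T(\theta)=\sum_{u,v}f_1(u)f_2(v)e(\theta uv),\qquad|u|\lesssim A,$$

and use cells of side $\approx1/A$. We say that *separation* holds if, in each cell, the pairs $(\theta,v)$ with $\theta\in Z$ and $\theta v$ in that cell involve $\lesssim1$ vectors $v$, each with a set of $\theta$ of measure $\lesssim1/X$. Applying Cauchy–Schwarz in $v$, and then (11) with $\alpha=2$, separation gives

$$X\int_Z|T|^2\lesssim A^2\|f_1\|_2^2\|f_2\|_2^2.\tag{19}$$

Below, $v\wedge v'$ denotes the determinant of two vectors.

*The case $R\le X^{3/8}$.* Write $g=g_1g_2g_3g_4$, where $g_1,g_2,g_4$ have the respective sizes

$$A=KQ^2R^{0.01},\qquad K^{1/2},\qquad\max(1,Q^{1/2}R^{-0.01}).$$

The product of these sizes is at most $R^{2.51}<X^{0.95}$, so there is room for the three factors. Fix their lengths and the word $g_3$. There are $\lesssim1$ choices of lengths. Since $X/R^3\le|g_3|\le3X$, the total weight of the possible $g_3$ is $\lesssim1$ by (6).

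The remaining factors range independently. Put $u=u_0g_1$ and $v=g_2g_3g_4v_0$. Only $|v|\approx X/A$ contributes. After (12), we have sums $T$ with

$$\|f_1\|_2^2\lesssim A^{-1.65},\qquad\|f_2\|_2^2\lesssim(R^{0.49})^{-1.65},$$

because $u$ and $v$ determine their words.

To check separation, let $\theta v$ and $\theta'v'$ lie in the same cell. The cell side and the vectors $tv/X$ and $t'v'/X$ are all $\lesssim Q^{-2}R^{-0.01}$. This is much smaller than $1/(qq')$, so

$$\frac{rv}q\equiv\frac{r'v'}{q'}\pmod{\mathbb Z^2},\qquad|tv-t'v'|\lesssim X/A.\tag{20}$$

Both vectors are primitive. The first relation thus gives $q=q'$ and $q\mid v\wedge v'$. The second shows that the angle between $v$ and $v'$ is $\lesssim1/K$; for $K=1$ this is trivial.

The images of the open positive quadrant under the different $g_2$ are disjoint. Each has angular width at least $|g_2|^{-2}\gtrsim1/K$. Hence $\lesssim1$ words $g_2$ occur in the cell. For two pairs with the same $g_2$,

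$$|v\wedge v'|=|g_4v_0\wedge g_4'v_0|.$$

If the prescribed size of $g_4$ is 1, we take $g_4$ empty and this determinant vanishes. Otherwise it is $\lesssim QR^{-0.02}$, so it is less than $q$ and again vanishes. Thus $v=v'$. For a fixed $v$, (20) forces $r/q\equiv r'/q'$ and $|t-t'|\lesssim1$. This proves separation.

Since $A\le R^{2.01}$, the right side of (19) is $\lesssim R^{0.7035-0.8085}\le R^{-0.1}$.

*The case $R>X^{3/8}$.* Fix the length of $g$, for which there are $\lesssim1$ choices. Write $g=g_1g_4$, where $g_4$ has size $Y=R^{0.49}$. Then $g_1$ satisfies the norm and weight bounds for size $A=X/Y$. Put $u=u_0g_1$ and $v=g_4v_0$, and again apply (12).

Let $\theta v$ and $\theta'v'$ share a cell, and set $\Delta=v\wedge v'$, so that $|\Delta|\lesssim Y^2$. Taking the determinant with $v'$ shows that the distance from $\theta\Delta$ to the nearest integer is $\lesssim Y^2/X$. Moreover,

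$$|t\Delta|/X\lesssim KY^2/X\le4R^{-0.02}/Q.$$

Hence $q\mid\Delta$, and then $|t\Delta|\lesssim Y^2$. It follows that $|\Delta|\lesssim Y^2/K=QR^{-0.02}$. So $\Delta=0$ and $v=v'$.

Let $\vartheta$ be the representative of $\theta-\theta'$ nearest zero. The vector $\vartheta v$ is at distance $\lesssim1/A$ from $\mathbb Z^2$. Multiplying by an integer row $w$ with $wv=1$ and $|w|\le|v|$ gives $|\vartheta|\lesssim Y/A$. Since $Y^2/A$ is bounded by a negative power of $R$, the lattice point nearest $\vartheta v$ is zero. Therefore $|\vartheta|\lesssim1/X$, and separation holds.

The right side of (19) is now $\lesssim A^{0.35}Y^{-1.65}=X^{0.35}R^{-0.98}\le R^{-0.046}$.

In both cases, Minkowski's inequality gives (18) once $\eta$ is small enough. ∎

*Proof of Theorem 1.* Let $W(N)=\psi(N/X)U(N)$, and let $W_0$ be the part contributed by good words. Choose an integer $R_0$ large in terms of $\ell_0$, and put $q_0=(2R_0)!$. For small $\delta>0$, define the average along a progression

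$$\overline W(N)=\frac1I\sum_{0\le i<I}W(N-iq_0),\qquad I=\lfloor\delta X/q_0\rfloor.$$

The Fourier multiplier of this averaging has modulus at most 1. On the sets $Z$ with $QK\le R_0$ it equals $1+O(\delta R_0)$. These sets have total measure $O(R_0^3/X)$, and $|S|\le C$ by (6). On all the other sets we use Lemma 3. Cauchy–Schwarz and Parseval's identity give

$$\|W_0-\overline W_0\|_1^2\le CX\|W_0-\overline W_0\|_2^2\le C\big(\delta^2R_0^5+R_0^{-0.03}\big).$$

Averaging contracts the $\ell^1$ norm, so (17) transfers this bound from $W_0$ to $W$.

Let $\mathfrak S_0$ be the series (8) restricted to $q\mid q_0$. By Lemma 1 and Fourier inversion modulo $q_0$, the measure $\sum_{N\equiv j}U(N)\delta_{N/X}$ converges vaguely to $\mathfrak S_0(j)\,dy/(\beta q_0y)$. The limit has no atoms, so convergence is uniform over subintervals of a compact interval. Hence, uniformly in $N$,

$$\overline W(N)=\psi(N/X)\frac{\mathfrak S_0(N)}{\beta N}+\frac{O(\delta)+o(1)}X.$$

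The Euler product gives

$$|\mathfrak S(N)-\mathfrak S_0(N)|\le C\Big(R_0^{-1}+\sum_{p\mid N,\ p>R_0}p^{-1}\Big),$$

and the right side has mean $O(1/R_0)$. Collecting the errors,

$$\limsup_{X\to\infty}\sum_{X\le N\le2X}\Big|U(N)-\frac{\mathfrak S(N)}{\beta N}\Big|\le C\big(e^{-c\ell_0}+R_0^{-0.015}+\delta R_0^{5/2}\big).$$

Let $\delta\to0$, then $R_0\to\infty$, then $\ell_0\to\infty$. For $k=2$ we have $\mathfrak S(N)=\zeta(2)\varphi(N)/N$, so Lemma 2 yields (2). The density-one statement follows from Markov's inequality, because $N/\varphi(N)$ has bounded mean.

Finally, $N=|F_0^n|$ is a Fibonacci number, and $P(N)\ge\Pr E(F_0^n)=\lambda^{-n}\ge c/N$. Every fixed prime divides the Fibonacci number of index $j!$ once $j$ is large. Along these numbers $\varphi(N)/N\to0$, so $N^2P(N)/\varphi(N)\to\infty$. ∎

So far, the exponential sum has been controlled only in mean square, which leaves room for exceptional integers. For the recursion (3) we can bound it at every frequency. The letters are now

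$$M_av=(a_1v_1+\cdots+a_{k-1}v_{k-1}+v_k,\ v_1,\ldots,v_{k-1})^T,$$

and $u_0=v_0^T=(1,0,\ldots,0)$. The sequence increases strictly for $n\ge1$, so $P(N)=U(N)$ for $N\ge2$.

The quotients $M_aM_{\tilde a}^{-1}$ include the elementary matrices that add any other coordinate to the first. The group generated by the letters therefore contains the cyclic permutation of coordinates, hence all elementary matrices, hence $SL_k(\mathbb Z)$. This gives properties 2 and 3.

Every word of length $k$ is positive. Thus all entries of a word $g$ of length at least $2k$ are comparable to $|g|$. Writing $\asymp$ for comparability up to constants, we have for all words

$$d(g)\asymp|u_0g|\asymp|gv_0|\asymp|g|,\qquad|gg'|\asymp|g|\,|g'|.\tag{21}$$

In particular, property 1 holds.

Put $\Lambda=2b+1$. In one step, the sum of all terms produced so far grows by a factor of at most $\Lambda$. For words $g$ of length $m$ and nonnegative $w$, this and the definition of $s$ give

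$$|gw|\le\Lambda^m|w|,\qquad\sum_g\pi(g)^\alpha=\Lambda^{-s(\alpha-1)m}.\tag{22}$$

The next lemma says that a word can nearly be recovered from its action on one vector, even if the result is known only approximately.

**Lemma 4.** *Consider the words $g$ of any given length $m$.*

*(i) At most $C$ of them share a value of $gv_0$, and at most $C$ share a value of $u_0g$.*

*(ii) Fix $c_0>0$ and a ball of radius $Y$ in $\mathbb R^k$. At most $C\Lambda^{\kappa m}$ of them send into this ball some vector $w=g'v_0$, where $g'$ has length at least $k$ and $|w|\ge c_0Y$. Here $w$ may depend on $g$, and $C$ may depend on $c_0$.*

*Proof.* Every letter maps the open cone

$$\mathcal C=\Big\{v:\ v_i>b\sum_{j>i}v_j\ \text{ for }1\le i\le k\Big\}$$

into itself. We claim that the images under different letters are disjoint. If $M_av=M_{\tilde a}\tilde v$, then $v_j=\tilde v_j$ for $j<k$, and

$$\sum_{j<k}(a_j-\tilde a_j)v_j=\tilde v_k-v_k.$$

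At the first index $i$ with $a_i\ne\tilde a_i$, this gives

$$v_i\le b\sum_{i<j<k}v_j+\max(v_k,\tilde v_k),$$

contradicting the cone inequality for $v$ or for $\tilde v$. By induction, the cones $g\mathcal C$ are disjoint for distinct words of equal length.

For $n\ge k$, the recursion shows that $w=(x_n,\ldots,x_{n-k+1})^T$ satisfies each cone inequality with a margin of at least $x_{n-k}$. By (21), this margin is at least $c|w|$. Hence

$$\mathcal C\ \text{contains a ball of radius }c|w|\text{ about }w.\tag{23}$$

In particular, $gv_0$ and the $k$ rightmost letters determine $g$. This is the first half of (i).

For the second half, write $g=M^{(1)}\cdots M^{(m)}$ and append $k$ fixed letters on the right. Let $a^{(t)}$ be the coefficient row of $M^{(t)}$, and let $y_t$ be the first coordinate of $u_0M^{(1)}\cdots M^{(t)}$. We have $(uM_a)_j=a_ju_1+u_{j+1}$ for $j<k$, and $(uM_a)_k=u_1$. Therefore

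$$y_t=\sum_{j<k}a_j^{(t-j+1)}y_{t-j}+y_{t-k},$$

with $y_0=1$ and $y_t=0$ for $t<0$. This is again a recursion of the form (3).

The row $u_0g$ determines $y_{m+1},\ldots,y_{m+k}$. The first $k$ letters determine $y_1,\ldots,y_k$. By the disjointness of the cones, these two states determine all coefficients of the $y$-recursion at the times $k<t\le m+k$. Those coefficients include all the remaining letters of $g$, which proves (i).

For (ii), let $\sigma_i(g)$ be the singular values of $g$, and set

$$D(g)=\prod_i\max(\sigma_i(g),1).$$

This is the largest norm of an exterior power of $g$, so it is submultiplicative. A letter is a permutation matrix plus a rank-one matrix of norm at most $2b\sqrt{k-1}$. Its largest singular value is thus at most $\Lambda^\kappa$, and all the others are at most 1. Hence $D(g)\le\Lambda^{\kappa m}$.

For each word $g$ being counted, choose a suitable $w$. By (23), the cone $g\mathcal C$ contains an ellipsoid centered at $gw$ with semiaxes $cY\min(\sigma_i(g),1)$. Since $|\det g|=1$, its volume is at least $cY^k/D(g)$. These ellipsoids are disjoint and lie in a ball of radius $CY$. Comparing volumes proves (ii). ∎

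No words need to be discarded in this model. Take $X=N$ in (10), and put

$$S_N(\theta)=\sum_g\pi(g)\psi(d(g)/N)e(\theta d(g)).$$

**Lemma 5.** *For large $N$, at every point (10), with $K=1+|t|$ and $R=qK$,*

$$|S_N(\theta)|\le C\ln(2R)\,\big(K^\kappa R^{\,k-2s}\big)^{1/\alpha'}.\tag{24}$$

*Proof.* Let $A=C_1R$, with $C_1$ a large constant. Note that $R\le2\sqrt N$. Write each contributing word as $g=g_1g'$, where $g_1$ is its shortest left segment with $|g_1|\ge A$. By (21),

$$|u|\asymp A,\qquad|v|\asymp N/A,\qquad\text{where }u=u_0g_1,\quad v=g'v_0.\tag{25}$$

The constants in (25) do not depend on $C_1$. We can therefore fix $C_1$ so large that

$$\frac1A+\frac{2|t|\,|v|}N<\frac1{2q}\tag{26}$$

throughout the range (25).

For another large integer constant $C_2$, set

$$m=\max(0,\lfloor\log_\Lambda K\rfloor-C_2),\qquad m'=\max(0,\lfloor\log_\Lambda q\rfloor-C_2).$$

Since $|g'|\ge c\sqrt N\ge cR/2$, the growth bound (22) shows that $g'$ has length at least $m+m'+k$. Write $g'=g_2g_3g_4$, where $g_2$ and $g_4$ have lengths $m$ and $m'$.

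The norm of $g_3$ lies between $cN/(AR)$ and $CN/A$. By (6), the possible $g_3$ have total weight at most $C\ln(2R)$. Fix $g_3$, and keep only the pairs $(g_2,g_4)$ satisfying (25). By (12), it suffices to bound

$$\sum_{g_2,g_4}\pi(g_2)\pi(g_4)\,|\Phi(\theta v)|,\qquad\Phi(\xi)=\sum_uf(u)e(u\xi),\tag{27}$$

where $|f(u)|$ is at most the total weight of the words $g_1$ with $u_0g_1=u$.

The length $n$ of $g_1$ satisfies $k\Lambda^n\ge A$. Lemma 4(i), the identity in (22), and the triangle inequality over $n$ give

$$\|f\|_\alpha\le C\sum_{n:\ k\Lambda^n\ge A}\Lambda^{-sn/\alpha'}\le CA^{-s/\alpha'}.\tag{28}$$

We next count the pairs $(g_2,g_4)$ for which $\theta v$ lies in a given cell, of side at most $1/A$. For two such vectors $v$ and $\tilde v$, (26) forces $r(v-\tilde v)/q$ to be integral. It then forces $|t|\,|v-\tilde v|/N\le k/A$. Together with (25), this gives

$$v\equiv\tilde v\pmod q,\qquad|v-\tilde v|\le\frac{CN}{AK}.$$

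The vector $w=g_3g_4v_0$ satisfies $|w|\ge\Lambda^{-m}|v|\ge cN/(AK)$. By Lemma 4(ii), at most $CK^\kappa$ words $g_2$ occur in the cell.

Given $g_2$, the congruence determines $g_4v_0$ modulo $q$, because $g_2g_3$ is invertible over the integers. The entries of $g_4v_0$ lie in $[0,q]$. Lemma 4(i) therefore leaves boundedly many $g_4$. Each cell thus contains at most $CK^\kappa$ pairs.

Let $\Pi$ denote the total weight of the pairs in a cell. Hölder's inequality and (22) give

$$\sum_{\text{cells}}\Pi^\alpha\le CK^{\kappa(\alpha-1)}\sum_{g_2,g_4}\pi(g_2)^\alpha\pi(g_4)^\alpha\le C\big(K^\kappa R^{-s}\big)^{\alpha-1}.$$

Apply Hölder's inequality over the cells in (27), and use (11) and (28). The result is at most

$$C\big(K^\kappa R^{-s}\big)^{1/\alpha'}A^{(k-s)/\alpha'}.$$

Summing over $g_3$ proves (24). ∎

*Proof of Theorem 2.* Since $\psi(1)=1$, Fourier inversion gives

$$NP(N)=\sum_{q\le\sqrt N}\ \sum_{\substack{r\bmod q\\(r,q)=1}}e(-rN/q)\int S_N\Big(\frac rq+\frac tN\Big)e(-t)\,dt,$$

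where $t$ ranges over the arc of $r/q$. Under condition (4), the bound (24) is at most $Cq^{-2-c}(1+|t|)^{-1-c}$. This is summable over $r$ and $q$, integrable over $t$, and independent of $N$.

For fixed $r,q,t$, Lemma 1 shows that

$$S_N\Big(\frac rq+\frac tN\Big)\to\frac{\mu(q)}{\beta J_k(q)}\int\psi(y)e(ty)\frac{dy}y.$$

By dominated convergence, we may replace the integrand by this limit and extend all ranges, with total absolute error $o(1)$. Fourier inversion evaluates the resulting double integral over $y$ and $t$ as $\psi(1)=1$. By (8),

$$NP(N)=\beta^{-1}\mathfrak S(N)+o(1).$$

Since $s\le k-1$, condition (4) forces $k\ge7$. So $\mathfrak S(N)$ is bounded away from zero, and (5) follows.

It remains to verify the three cases. In (a), take $\alpha=2$. At $k=21$ we have $2s-k=4.237\ldots$ and $2+\kappa=4.090\ldots$ Each further increase of $k$ by one adds more than $0.26$ to the first quantity and less than $0.03$ to the second.

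In (b), $H_\alpha$ is smallest at $\epsilon=1/4$ and $\epsilon=3/4$. There it tends to $0.5623\ldots$ as $\alpha\downarrow1$, which exceeds $\tfrac12\ln3=0.5493\ldots$ For a suitable fixed $\alpha$, the left side of (4) thus grows linearly in $k$, while the right side grows logarithmically.

In (c), take $\alpha=2$. Since $b+1\ge2^{11}$, we have $s>\tfrac{11}{12}(k-1)$. Thus $2s-k>(5k-11)/6$. For $k\ge7$ this is at least 4, and it also exceeds $3+\ln(k-1)/(2\ln\Lambda)\ge2+\kappa$. ∎

Some lower bound on the disorder is necessary for (5). Let $h=-(k-1)\sum_a\nu(a)\ln\nu(a)$ be the entropy per step of (3), and suppose that $h<\beta$. Choose $\eta>0$ with $h+\eta<\beta-\eta$. Almost surely, for all large $n$,

$$x_n\ge e^{(\beta-\eta)n},\qquad\pi(g_n)\ge e^{-(h+\eta)n}.$$

Only $O(X^{(h+\eta)/(\beta-\eta)})=o(X)$ words satisfy both inequalities and have value at most $2X$. The sequence visits $[X,2X]$ a bounded number of times. Hence the sum of $P(N)$ over the integers in $[X,2X]$ not produced by these words tends to zero. It follows that $NP(N)\to0$ along a set of density one.

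For $b=1$ we always have $\beta\ge\ln\lambda$, whereas $h\to0$ as $\epsilon\to0$. So at any fixed $k\ge21$, the behavior changes with the strength of the disorder. For small $\epsilon>0$, every large integer is attainable, but almost all have probability $o(1/N)$. At $\epsilon=1/2$, every large integer has the probability (5).

To summarize, in both models the probability that $N$ occurs is a constant times $1/N$, corrected by an Euler product over the primes dividing $N$. For the classical sequence with fair signs, this law holds for almost all integers and has exceptions. For the higher-order recursions satisfying (4), it holds for all large integers.

Several questions remain. Does $h>\beta$ already imply (5) for almost all $N$? For every fixed $0<\epsilon<1$, does (5) hold once $k$ is large? How large is the exceptional set in Theorem 1? Our proofs give no rate of convergence, because the renewal theorem in Lemma 1 is qualitative. A version of that lemma with errors uniform in the modulus would be the natural next step.
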